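# Antibalance and Synergy in Gaussian Systems: A Short Proof by Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signs of pairwise correlations can force a system to be dominated by synergy. Caprioglio, Mediano and Berthouze showed that a nondegenerate Gaussian system of at least three variables has negative O-information if its correlation graph is complete and antibalanced. Their proof expands the O-information as an infinite sum over closed walks. We give a short induction instead: conditioning on one variable preserves antibalance, and the variance of one explicit linear combination shows that this conditioning cannot lower the O-information. The argument allows missing edges and identifies the cases of equality. Applied to the inverse covariance, it shows that a stable Ornstein–Uhlenbeck process with symmetric, balanced couplings and identity noise covariance is never synergy-dominated at stationarity. This removes the weak-interaction assumption from their necessary condition for synergy.

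---

*Introduction.*—A group of variables can carry information that is invisible in its parts, a phenomenon known as synergy [1]. The O-information $\Omega$ [2] weighs synergy against redundancy, and is negative when synergy dominates. It is natural to ask when this sign can be read off from pairwise relationships alone.

The first answers concerned triplets, both of frustrated spins [3] and of Gaussian variables [4]. Caprioglio, Mediano and Berthouze [5] treated Gaussian systems of arbitrary size. Their main theorem (Theorem 1 of Ref. [5]) states that antibalanced correlations imply $\Omega<0$. They expand $N+1$ log-determinants in power series under a spectral-radius hypothesis, establish a trace identity that weights each closed walk by its number of distinct vertices, and then determine the sign of every walk. We know of no other proof for general $N$.

In this letter, we prove the theorem by removing one variable at a time, with no series, spectral hypothesis or counting of walks. The ingredients have precedents. The effect of conditioning on $\Omega$ was computed by Rosas, Mediano and Gastpar [6]. Up to signs, antibalanced covariances are symmetric M-matrices, whose Gaussian theory is developed in Ref. [7] and whose closure under Schur complements is classical [8]. Our variance estimate is an instance of suppression in linear regression [9], which Ref. [10] relates to synergy in Gaussian triplets. Our contribution is to combine these facts, each of which we derive below. We then deduce the two dynamical theorems of Ref. [5], for symmetric couplings of any stable strength.

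*Notation and preliminaries.*—A real symmetric matrix $M$ defines a signed graph, with an edge of weight $M_{ij}$ whenever $i\ne j$ and $M_{ij}\neq0$. The graph is *antibalanced* if there are signs $s_i\in\{\pm1\}$ such that $s_is_jM_{ij}\le0$ for all $i\ne j$. It is *balanced* if there are signs such that $s_is_jM_{ij}\ge0$ for all $i\neq j$. These are the definitions of Ref. [5], with $s_i$ recording the side of the bipartition that contains $i$.

Throughout, $\mathbf X=(X_1,\dots,X_N)$ is a Gaussian vector with positive definite covariance $\Sigma$, and $G$ is the signed graph of $\Sigma$. We write $\mathbf X_{-i}$ for $\mathbf X$ without $X_i$, and $H$ for differential entropy in nats. The O-information is

$$
\Omega(\mathbf X)=\sum_{i=1}^N\big[H(X_i)+H(X_i\mid \mathbf X_{-i})\big]-2H(\mathbf X). \tag{1}
$$

This is a rearrangement of the definition in Ref. [5]; see the Supplemental Material (SM). By Eq. (1), $\Omega$ vanishes for $N\le2$ and is additive over independent subsystems. It is also unchanged when the variables are permuted or multiplied by nonzero constants.

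We use two textbook facts about Gaussian vectors. First, the conditional variance $v$ of one coordinate given some others is the least variance obtainable by subtracting from it a linear combination of those others. Second, the corresponding conditional entropy is $\frac12\log(2\pi e\,v)$.

*Static Gaussian systems.*—We begin with the change in $\Omega$ when one variable is regressed out. This is the Gaussian case of Proposition 1 of Ref. [6].

*Proposition 1*—Let $\mathbf X$ have unit variances and $N\ge2$. For $i<N$, put $r_i=\Sigma_{iN}$ and $Y_i=X_i-r_iX_N$, and let $v=\operatorname{Var}(X_N\mid\mathbf X_{-N})$. Then

$$
\Omega(\mathbf X)=\Omega(\mathbf Y)+\frac12\log\frac{v}{\prod_{i<N}(1-r_i^2)}. \tag{2}
$$

To see this, note that $\mathbf Y$ is a nondegenerate Gaussian vector independent of $X_N$. Its entropies are therefore those of $\mathbf X_{-N}$ conditioned on $X_N$, so that

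$$
\Omega(\mathbf Y)=\sum_{i<N}\big[H(X_i\mid X_N)+H(X_i\mid\mathbf X_{-i})\big]-2\big[H(\mathbf X)-H(X_N)\big].
$$

Subtracting this from Eq. (1) leaves

$$
\big[H(X_N\mid\mathbf X_{-N})-H(X_N)\big]-\sum_{i<N}\big[H(X_i\mid X_N)-H(X_i)\big].
$$

The brackets equal $\frac12\log v$ and $\frac12\log(1-r_i^2)$, respectively. ∎

*Theorem 1*—Suppose that $G$ is antibalanced. Then $\Omega(\mathbf X)\le0$, and the inequality is strict exactly when some vertex of $G$ has at least two neighbours. In particular, $\Omega(\mathbf X)<0$ when $G$ is complete and $N\ge3$.

We argue by induction on $N$, starting from $\Omega=0$ for $N\le2$. Let $N\geq3$. Multiplying $X_i$ by $s_i/\sqrt{\Sigma_{ii}}$, we may assume that $\Sigma_{ii}=1$ and $\Sigma_{ij}\le0$ for $i\ne j$. In the notation of Proposition 1, we then have $r_ir_j\ge0$, and so

$$
\operatorname{Cov}(Y_i,Y_j)=\Sigma_{ij}-r_ir_j\le0\qquad(i\ne j). \tag{3}
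$$

Thus the graph of $\mathbf Y$ is antibalanced, and $\Omega(\mathbf Y)\le0$ by induction. Next, predict $X_N$ by $\sum_{i<N} r_iX_i$:

$$
\begin{aligned}
v\le\operatorname{Var}\Big(X_N-\sum_{i<N}r_iX_i\Big)
&=1-\sum_{i<N}r_i^2+2\sum_{i<j<N}r_ir_j\Sigma_{ij}\\
&\le1-\sum_{i<N}r_i^2\;\le\;\prod_{i<N}(1-r_i^2).
\end{aligned} \tag{4}
$$

The last step is the union bound for independent events of probabilities $r_i^2$. Equation (2) now gives $\Omega(\mathbf X)\le\Omega(\mathbf Y)\le0$.

The union bound is strict when two of the $r_i$ are nonzero. Hence, if some vertex has two neighbours, we label it $N$ and obtain $\Omega(\mathbf X)<0$. If no vertex has two neighbours, then $\mathbf X$ consists of independent singletons and pairs, and $\Omega(\mathbf X)=0$. ∎

This completes the proof of the main theorem. The hypothesis used in Ref. [5] to ensure convergence is $\rho(W)<1$, where $W=\Sigma-\mathbb I$ for unit variances and $\rho$ is the spectral radius. We did not use it, but it is in fact automatic under antibalance. With the signs chosen as above, every unit vector $x$, with entrywise absolute value $|x|$, satisfies

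$$
|x^{\mathsf T}Wx|\le-|x|^{\mathsf T}W|x|=1-|x|^{\mathsf T}\Sigma|x|<1 .
$$

The walk expansion therefore also applies to every antibalanced system, and the gain in Theorem 1 lies in the simplicity of the proof.

The induction also recovers the link, found in Ref. [5], between $\Omega$ and the total weight of the triangles of $G$.

*Corollary 1*—If $\mathbf X$ has unit variances and $G$ is antibalanced, then

$$
\Omega(\mathbf X)\le\sum_{i<j<k}\Sigma_{ij}\Sigma_{jk}\Sigma_{ik}=\tfrac16\operatorname{tr}[W^3]. \tag{5}
$$

Both sides vanish for $N\le2$ and are unchanged by sign flips, so we may again take $\Sigma_{ij}\le0$ for $i\ne j$. Let $T=\sum_{i<j<N}r_ir_j\Sigma_{ij}\le0$ be the weight of the triangles through $N$, and let $P=\prod_{i<N}(1-r_i^2)\in(0,1]$. Equation (4) gives $v\le P+2T$, whence

$$
\Omega(\mathbf X)-\Omega(\mathbf Y)=\frac12\log\frac vP\le\frac{v-P}{2P}\le\frac TP\le T .
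$$

By Eq. (3) and $\operatorname{Var}(Y_i)\le1$, we have $\operatorname{Corr}(Y_i,Y_j)\le\Sigma_{ij}\le0$. The induction hypothesis, applied to the standardized $\mathbf Y$, therefore bounds $\Omega(\mathbf Y)$ above by the weight of the triangles of $G$ that avoid $N$. Adding $T$ proves Eq. (5). ∎

*Dynamical Gaussian systems.*—We turn to the Ornstein–Uhlenbeck (OU) process studied in Ref. [5],

$$
d\mathbf X(t)=-\mathbf X(t)(\mathbb I-A)\,dt+d\boldsymbol{\mathcal W}(t), \tag{6}
$$

where $A$ is symmetric and $\boldsymbol{\mathcal W}$ is a standard Wiener process. We call it *stable* if every eigenvalue of $A$ is less than $1$, which includes the Schur-stable case $\rho(A)<1$. Its stationary law is then Gaussian with covariance

$$
\Sigma=\int_0^\infty e^{-2t(\mathbb I-A)}\,dt=\tfrac12(\mathbb I-A)^{-1}. \tag{7}
$$

Theorems 2 and 3 of Ref. [5] state that balanced couplings cannot produce $\Omega<0$, for $N=3$ and for weak interactions respectively. Larger systems with strong interactions are examined there numerically. Since $A$ enters Eq. (7) through an inverse, the following symmetry reduces all these cases to Theorem 1.

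*Proposition 2*—If $\mathbf Z$ is Gaussian with covariance $K=\Sigma^{-1}$, then $\Omega(\mathbf Z)=-\Omega(\mathbf X)$.

Indeed, inserting the Gaussian entropies into Eq. (1) gives (see SM)

$$
\Omega(\mathbf X)=\frac12\sum_{i=1}^N\log\frac{\Sigma_{ii}}{K_{ii}}-\log\det\Sigma, \tag{8}
$$

which changes sign when $\Sigma$ and $K$ are exchanged. ∎

Expressions for $\Omega$ in terms of the covariance and its inverse appear in Ref. [11], and we claim no novelty for Eq. (8).

*Theorem 2*—Let $\mathbf X$ be the stationary state of the stable OU process (6), with $A$ symmetric. If the graph of $A$ is balanced, then $\Omega(\mathbf X)\ge0$, and the inequality is strict exactly when some vertex of that graph has at least two neighbours. Consequently, $\Omega(\mathbf X)<0$ requires a cycle of couplings with negative product. If $N=3$, or if the graph of $A$ is complete, it requires an antibalanced triangle, $A_{ij}A_{jk}A_{ik}<0$.

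For the proof, observe that $K=2(\mathbb I-A)$ has off-diagonal entries $-2A_{ij}$. If the graph of $A$ is balanced, then the graph of $K$ has the same edges and is antibalanced. Theorem 1 applied to $\mathbf Z$, together with Proposition 2, gives the first claim.

The second claim follows from Harary's theorem [12] that a signed graph is balanced if and only if every cycle has positive product. For $N=3$, the only possible cycle is the triangle. Finally, if the graph is complete and every triangle has positive product, then the signs $s_1=1$ and $s_i=\operatorname{sign}A_{1i}$ for $i>1$ show that it is balanced. ∎

*Conclusion.*—The sign of the O-information in an antibalanced Gaussian system follows from two computations: the conditional covariance in Eq. (3) and the prediction error in Eq. (4). Inverting the covariance turns this sufficient condition on correlations into a necessary condition on the symmetric couplings of the process (6), valid throughout its stable range. The closed-walk expansion of Ref. [5] remains useful for a separate purpose, since within its domain of convergence it gives the contribution of each motif for arbitrary sign patterns. Our argument does not address asymmetric couplings or non-Gaussian systems.

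## Supplemental Material

### I. Forms of the O-information

Reference [5] defines $\Omega(\mathbf X)=\sum_iTC(\mathbf X_{-i})-(N-2)\,TC(\mathbf X)$, where $TC(\mathbf X)=\sum_iH(X_i)-H(\mathbf X)$. Collecting terms gives

$$
\Omega(\mathbf X)=\sum_iH(X_i)-\sum_iH(\mathbf X_{-i})+(N-2)H(\mathbf X).
$$

Substituting $H(\mathbf X_{-i})=H(\mathbf X)-H(X_i\mid\mathbf X_{-i})$ yields Eq. (1).

For a Gaussian vector, $H(\mathbf X)=\frac12\log[(2\pi e)^N\det\Sigma]$ and $H(X_i)=\frac12\log(2\pi e\,\Sigma_{ii})$. Let $\Sigma_{-i}$ be the covariance of $\mathbf X_{-i}$. Cramer's rule gives $K_{ii}=\det\Sigma_{-i}/\det\Sigma$, so

$$
H(X_i\mid\mathbf X_{-i})=H(\mathbf X)-H(\mathbf X_{-i})=\tfrac12\log(2\pi e/K_{ii}).
$$

When these expressions are inserted into Eq. (1), the factors $2\pi e$ cancel and Eq. (8) follows.
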